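\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\def\e{\mathbf{e}}

\begin{document}

\title{\bf The number of single-crossing profiles\\ on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
We determine how much is gained by extending the single-crossing property from lines to trees. We prove that a fixed tree of diameter $d\ge1$ carries $(m!)^{(d+3)/2+o(1)}$ single-crossing profiles as the number $m$ of alternatives grows. Thus the exponent is decided by a longest path, and no amount of branching can raise it. It follows that, for a fixed number $n\ge4$ of voters, only a fraction $(m!)^{-1/2+o(1)}$ of the profiles that are single-crossing on some tree fail to be single-crossing on a line. The lower bound is an explicit construction. The upper bound rests on a product inequality for disjoint inversion sets, which we prove by a fixed-point argument.
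\end{quote}
\end{abstract}

\section{Introduction}

Majority voting can cycle unless preferences are restricted, and a restriction that prevents cycles is the more useful the more profiles it admits. The classical single-crossing condition places the voters on a line along which every pair of alternatives changes order at most once. \citet{CPS14} and \citet{Kung15} replaced the line by a tree; see also \citet{Demange12} and \citet{PS19}. The strict majority relation remains transitive, and new profiles appear. Indeed, \citet[Theorem~3]{CPS14} construct, for every tree, a single-crossing profile that uses all of its edges.

In this paper we ask how far that existence theorem can be strengthened: how many profiles does a given tree carry? We fix the tree and let the number $m$ of alternatives grow. One might expect every voter to contribute to the answer, since different branches may reverse different pairs of alternatives. We show that, at the scale of powers of $m!$, only the voters on one longest path contribute. A tree of diameter $d\ge1$ carries
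\[
(m!)^{(d+3)/2+o(1)}
\]
single-crossing profiles, whether or not all edges are required to be used. In particular, a star with a thousand leaves has the same exponent as a line of three voters.

Three consequences follow, each for a fixed number $n$ of voters. For $n\ge4$, the profiles that are single-crossing on a tree but not on a line are rarer than the classical ones by a factor $(m!)^{1/2+o(1)}$. Closing the class under subprofiles leaves its exponent equal to the classical one. Finally, eliciting a profile on a known tree takes $(\frac{d+3}{2}+o(1))\,m\log_2m$ pairwise comparisons in the worst case.

Most of the paper is devoted to the upper bound, where we must understand how several branches share the pairs of alternatives. For this we prove a product inequality for disjoint inversion sets (Theorem~\ref{product}). For two sets it follows from the entropy theorem for perfect graphs of \citet{CKLMS90}. For three it implies the bound $k^{3/2}$ on the length of a $2$-increasing sequence in $\{1,\ldots,k\}^3$. That problem was raised by \citet{Loh15}; \citet{Wagner17} settled a special case, and \citet{GL21} conjectured this bound and proved $O(k^{2-\varepsilon})$. We know of no proof of the inequality that we could cite, so we give one in full. Loh's problem is well known, however, and we claim no priority for this by-product.

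Counting restricted profiles is an established theme. \citet{LL17} studied the likelihood of single-peakedness, and \citet{CF18} counted single-peaked and single-crossing narcissistic profiles. The closest earlier work concerns a line of three voters, where our question is equivalent to counting comparable pairs in the weak Bruhat order. Bounds for that problem were given by \citet{HP08}, and its exponent was found by \citet{BCHHLM25}. Their exponent is the case of the three-vertex path in our formula.

\section{Preliminaries}

Let $A$ be a set of $m$ alternatives and $T=(V,E)$ a tree whose $n\ge2$ vertices are the voters. The \emph{diameter} of $T$ is the number of edges on a longest path. We write $[k]=\{1,\ldots,k\}$, and throughout the paper
\[
\ell=2+\log_2m .
\]
A linear order $R$ is identified with the set of pairs $(a,b)$ such that $R$ ranks $a$ before $b$. A \emph{profile} $P=(P_v)_{v\in V}$ gives each voter a linear order on $A$.

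\begin{definition}[\citealp{CPS14}]
A profile is \emph{single-crossing} with respect to $T$ if, for any two alternatives $a,b$, at most one edge of $T$ joins voters who disagree about $a$ and $b$. Such an edge is the \emph{$ab$-cut}. The tree is \emph{minimal} for the profile if each of its edges is a cut.
\end{definition}

Let $R$ be a linear order on a finite set $X$. An \emph{inversion set} of $R$ is a set $G=R\setminus R'$, where $R'$ is another linear order on $X$. A set $G\subseteq R$ is an inversion set exactly when $G$ and $R\setminus G$ are both transitive, since this says that reversing the pairs of $G$ creates no $3$-cycle. So $G$ is a strict partial order, and $R\setminus G$ is again an inversion set. We denote by $\omega(G)$ and $\alpha(G)$ the largest sizes of a chain and of an antichain of $G$. The antichains of $G$ are the chains of $R\setminus G$.

We write $\overline F$ for the transitive closure of $F$. The following fact is standard.

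\begin{lemma}\label{closure}
If $F$ is a union of inversion sets of $R$, then $\overline F$ is an inversion set of $R$. If two such unions $F,F'$ are disjoint, then so are $\overline F$ and $\overline{F'}$.
\end{lemma}

\begin{proof}
The relation $R\setminus F$ is an intersection of transitive relations, so it is transitive. In other words, if $(a,c)\in F$ and $b$ lies between $a$ and $c$ in $R$, then $(a,b)$ or $(b,c)$ is in $F$. This property passes to $\overline F$. Indeed, given an $F$-path from $a$ to $c$, the element $b$ lies either on the path or between two consecutive vertices of it. Hence $R\setminus\overline F$ is transitive.

If $F\subseteq R\setminus F'$, then $\overline F\subseteq R\setminus F'$ by transitivity. So $F'\subseteq R\setminus\overline F$, and by transitivity again $\overline{F'}\subseteq R\setminus\overline F$.
\end{proof}

We shall also use a familiar way of encoding permutations. Colour $X$ so that the two members of each pair in $R\setminus R'$ have different colours. Then each colour class is ordered identically by $R$ and $R'$. Consequently $R'$ is determined by $R$ and \emph{two colour words}: the colours listed in the order $R$, and the colours listed in the order $R'$.

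\section{Profiles carried by a tree}

\subsection{The diameter formula}

Let $N(T,m)$ be the number of profiles over $A$ that are single-crossing with respect to $T$. Let $N^*(T,m)$ be the number of those for which $T$ is minimal. Our main result is the following.

\begin{theorem}\label{main}
Let $T$ be a tree with $n\ge2$ vertices and diameter $d$. There is a constant $C$, depending only on $T$, such that for all $m>n$
\[
C^{-m}\,(m!)^{(d+3)/2}\le N^*(T,m)\le N(T,m)\le \ell^{\,Cm}\,(m!)^{(d+3)/2}.
\]
In particular, both numbers are $(m!)^{(d+3)/2+o(1)}$ as $m\to\infty$.
\end{theorem}

\begin{example}
There are two trees with four vertices. The line has exponent $3$ and the star has exponent $5/2$, against $4$ for unrestricted profiles. The complete binary tree of depth $r\ge1$ has $2^{r+1}-1$ voters, but its exponent is only $r+3/2$.
\end{example}

We prove the lower bound now and the upper bound in Section~\ref{upper}.

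\subsection{Every tree carries many profiles}

\begin{proposition}\label{lower}
If $T$ contains a path with $D\ge2$ vertices, then for all $m\ge1$
\[
N(T,m)\ge(4D)^{-Dm}\,(m!)^{1+D/2}.
\]
\end{proposition}

\begin{proof}
Number the voters on the path $0,\ldots,D-1$. Every other voter will copy the nearest voter on the path. Put $k=\lceil\sqrt m\,\rceil$, fix a set of $m$ points in $\{0,\ldots,k-1\}^2$, and choose one of the $m!$ bijections between $A$ and this set. Voter $t$ gives the alternative at $(i,j)$ the score $j+ti$. She ranks the alternatives by score and breaks ties arbitrarily.

The difference between the scores of two alternatives is a nonzero affine function of $t$. It vanishes for at most one $t$, so the profile is single-crossing however the ties are broken. Different choices give different profiles. Indeed, the multiset of scores of each voter is fixed, so her ranking reveals the score of each alternative, and the scores of voters $0$ and $1$ reveal the bijection.

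A voter uses at most $Dk$ scores. If their multiplicities are $m_1,m_2,\ldots$, then by the multinomial theorem her number of ways to break ties is
\[
\prod_h m_h!\ \ge\ \frac{m!}{(Dk)^m}\ \ge\ \frac{\sqrt{m!}}{(4D)^m}.
\]
The last step uses $k\le2\sqrt m$ and $m!\ge(m/e)^m$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
By Theorem~3 of \citet{CPS14}, there is a profile over $n$ alternatives that is single-crossing with respect to $T$ and for which $T$ is minimal. In every ranking, place it below any single-crossing profile on $T$ over the other $m-n$ alternatives. This gives $N^*(T,m)\ge N(T,m-n)$. Now apply Proposition~\ref{lower} with $D=d+1$, and use $(m-n)!\ge m!/2^{nm}$.
\end{proof}

\subsection{Trees compared with lines}

Before turning to the upper bound we draw the consequences of Theorem~\ref{main}. In all of them $n$ is fixed and $m\to\infty$.

\begin{corollary}
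Let $n\ge4$. The number of $n$-voter profiles that are single-crossing on some tree is $(m!)^{n/2+1+o(1)}$. The fraction of them that are not single-crossing on any line is $(m!)^{-1/2+o(1)}$.
\end{corollary}

\begin{proof}
There are finitely many trees on $V$. The lines have diameter $n-1$, and the others have diameter at most $n-2$. This gives the first statement and the upper bound on the fraction.

For the lower bound take a tree with three leaves and diameter $n-2$. In a profile for which it is minimal, each leaf disagrees with all other voters about some pair. On a line only the two end voters can do so.
\end{proof}

A subprofile of a single-crossing profile on a tree need not be single-crossing on any tree \citep{CPS14}. The larger class of all such subprofiles was studied by \citet{Dey16}. It has the same exponent.

\begin{corollary}
For $n\ge2$, the number of $n$-voter profiles that are subprofiles of a single-crossing profile on some tree is $(m!)^{n/2+1+o(1)}$.
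\end{corollary}

\begin{proof}
Lines give the lower bound. For the upper bound, mark the $n$ voters in the larger tree. Repeatedly delete unmarked leaves and suppress unmarked vertices of degree two. The profile stays single-crossing. In the resulting tree all unmarked vertices have degree at least three, so it has at most $2n$ vertices, and there are finitely many possibilities for it. Each unmarked vertex on a path has its own branch off the path, and that branch contains a marked leaf. Hence every path has at most $n$ vertices, and Theorem~\ref{main} applies with $d\le n-1$.
\end{proof}

\begin{corollary}
Suppose a profile is known to be single-crossing with respect to a given tree $T$ of diameter $d\ge1$. The optimal worst-case number of queries ``does voter $v$ prefer $a$ to $b$?'' needed to determine it is $(\frac{d+3}2+o(1))\,m\log_2m$.
\end{corollary}

\begin{proof}
At least $\log_2N(T,m)$ queries are needed. \citet{Fredman76} proved that a member of a known family $\Gamma$ of linear orders on $k$ elements can be identified with at most $\log_2|\Gamma|+2k$ comparisons. Apply this to the orders on $V\times A$ obtained by concatenating the rankings of the voters.
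\end{proof}

\section{Disjoint inversion sets}

At a vertex of the tree, different branches reverse disjoint sets of pairs. This section shows how strongly such sets constrain one another. Here $R$ is a linear order on a set $X$ of size $s\ge1$.

\subsection{A product inequality}

\begin{definition}
An \emph{interval model} of an inversion set $G$ assigns to each $a\in X$ a closed interval $I(a)\subseteq[0,1]$ so that $\max I(a)\le\min I(b)$ whenever $(a,b)\in G$.
\end{definition}

\begin{theorem}\label{product}
Pairwise disjoint inversion sets $G_1,\ldots,G_q$ of $R$ have interval models $I_1,\ldots,I_q$ such that
\[
\prod_{i=1}^q|I_i(a)|\ge\frac1s\qquad\text{for every }a\in X.
\]
\end{theorem}

The proof is suggested by the drawing of floorplans with prescribed areas \citep{WKC88}. We build a family of boxes that always covers a cube, and then adjust the volumes of the boxes by a fixed-point argument.

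Call a sequence of points of $\mathbb R^q$ \emph{admissible} if each term is smaller than each earlier term in at most one coordinate. Coordinates are written as superscripts, and $\e_i$ is the $i$th unit vector.

\begin{lemma}\label{walk}
Every admissible sequence of distinct points of $\mathbb Z^q$ is a subsequence of an admissible sequence $z_0,\ldots,z_M$ in which every step $r\in[M]$ is of one of two kinds:
\begin{itemize}
\item a \emph{fall}: $z_{r-1}\in\mathbb Z^q$ and $z_r=z_{r-1}-\e_i$ for some $i$;
\item a \emph{rise}: $z_r=z_{r-1}+\frac12\e_i$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z,z'$ be consecutive terms at $\ell_1$-distance at least $2$. We show that a lattice neighbour of $z$ that is closer to $z'$ can be inserted between them. If $z\le z'$ coordinatewise, then any point $y$ with $z\le y\le z'$ can be inserted.

Otherwise let $i$ be the unique coordinate with $z'^{\,i}<z^i$. The point $z-\e_i$ has no conflict with $z$ or with later terms. If it has none with earlier terms either, insert it. If it does, some earlier term $w$ has $w^i=z^i$ and $w^j>z^j$ for some $j\ne i$. Since $w^i>z'^{\,i}$, admissibility gives
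\[
z^j+1\le w^j\le z'^{\,j}.
\]
In this case we insert $z+\e_j$, which has no conflict with $z$ or with earlier terms. Suppose that a later term $u$, possibly $z'$, is smaller than $z+\e_j$ in two coordinates. One of them must be $j$, so $u^j<w^j\le z'^{\,j}$. Let $h$ be the other, so that $u^h<z^h$. If $h=i$, then $u$ is smaller than $w$ in two coordinates. If $h\ne i$, then $u$ is smaller than $z'$ in two coordinates. Both are impossible.

By repetition we reach a sequence with steps $\pm\e_i$. Finally we insert the midpoint of every step $+\e_i$, as the first paragraph allows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{product}]
We may assume $s\ge2$ and $q\ge1$. Write $G_i=R\setminus R_i$, and represent $a\in X$ by the vector of its positions in $R_1,\ldots,R_q$. List these vectors in the order $R$. A pair lies in $G_i$ exactly when its later member is smaller in coordinate $i$, so the list is admissible. Extend it to $z_0,\ldots,z_M$ by Lemma~\ref{walk}.

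\smallskip\noindent\emph{Step 1: the boxes.}
We use the axes $1,\ldots,q$ and one further axis for each rise. Each step $r$ has an axis $c(r)$: for a fall it is the coordinate that falls, and for a rise it is its own further axis.

For each axis $i$ and each $t\in\{0,\ldots,M\}$ we define indices $\lambda_i(t)\le t<\rho_i(t)$. For $i\le q$ let
\[
\lambda_i(t)=\max\{r\in[t]: z^i_{r-1}>z^i_t\},\qquad
\rho_i(t)=\min\{r>t: z^i_r<z^i_t\},
\]
with default values $0$ and $M+1$ when the sets are empty. If $i$ is the axis of a rise $r$, put $\lambda_i(r)=\rho_i(r-1)=r$ and use the default values everywhere else. In all cases
\begin{equation}\label{own}
\lambda_{c(r)}(r)=\rho_{c(r)}(r-1)=r\qquad(r\in[M]).
\end{equation}
Moreover, if $\lambda_i(t)$ or $\rho_i(t)$ equals some $r\in[M]$, then $c(r)=i$.

Put $\xi_0=0$ and $\xi_{M+1}=1$. Let $\Xi$ be the set of $\xi=(\xi_1,\ldots,\xi_M)\in\mathbb R^M$ with
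\begin{equation}\label{polytope}
\xi_{\lambda_i(t)}\le\xi_{\rho_i(t)}\qquad\text{for all $i$ and $t$.}
\end{equation}
This set contains $(1,\ldots,1)$. By \eqref{own}, each $\xi_r$ is at least some earlier entry and at most some later entry, so $\Xi\subseteq[0,1]^M$. For $\xi\in\Xi$ define the boxes
\[
B_t=\prod_i\,[\xi_{\lambda_i(t)},\,\xi_{\rho_i(t)}]\qquad(0\le t\le M),
\]
where $i$ runs over all axes.

\smallskip\noindent\emph{Step 2: if $i\le q$, $t<t'$ and $z^i_t>z^i_{t'}$, then $\xi_{\rho_i(t)}\le\xi_{\lambda_i(t')}$.}
We omit $i$ from the notation and consider only falls along this axis. The \emph{height} of a fall $r$ is the integer $z_{r-1}$. Apart from default values, $\rho(t)$ is a fall of height $\lceil z_t\rceil$ and $\lambda(t)$ is a fall of height $\lfloor z_t\rfloor+1$. For $t,t'$ as in the claim we have $t<\lambda(t')$ and $z_{\lambda(t')}\le z_{t'}<z_t$, so $\rho(t)\le\lambda(t')$. Also $\lceil z_t\rceil\ge\lfloor z_{t'}\rfloor+1$.

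It therefore suffices to prove that $\xi_r\le\xi_{r'}$ for any falls $r\le r'$ with heights $h\ge h'$. We use induction on $r'-r$, and may assume $r<r'$. If $h>h'$, let $u=r$. If $h=h'$, let $u$ be the first index after $r$ with $z_u>h-1$; then $u<r'$ and $z_u=h-\frac12$. In both cases $\lambda(u)=r$, and $\rho(u)$ is a fall of height at least $h'$ with $r<\rho(u)\le r'$. Hence $\xi_r\le\xi_{\rho(u)}\le\xi_{r'}$ by \eqref{polytope} and the induction hypothesis.

\smallskip\noindent\emph{Step 3: for every $\xi\in\Xi$ the boxes cover the unit cube.}
Given a point $x$ of the cube, let $t$ be the largest index such that the lower corner of $B_t$ is coordinatewise at most $x$. It exists because the lower corner of $B_0$ is the origin.

Suppose $x\notin B_t$. Then $x_i>\xi_r$ for some axis $i$, where $r=\rho_i(t)\le M$. We show that the lower corner of $B_r$ is at most $x$, which contradicts the choice of $t$. On the axis $i=c(r)$ this follows from \eqref{own}. On any other axis that belongs to a rise, the corner has coordinate $0$. It remains to treat $j\le q$ with $j\ne i$ and $r':=\lambda_j(r)\ge1$.

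We have $z^j_u\le z^j_r$ for all $t\le u<r$. If $r$ is a fall, this follows from $z^i_u\ge z^i_t>z^i_r$ and admissibility. If $r$ is a rise, it holds because $r=t+1$. Therefore $r'-1<t$ and $z^j_{r'-1}>z^j_r\ge z^j_t$. Since $\rho_j(r'-1)=r'$, Step~2 gives $\xi_{r'}\le\xi_{\lambda_j(t)}\le x_j$, as required.

\smallskip\noindent\emph{Step 4: prescribing the volumes.}
Let $p_0,\ldots,p_M$ be positive numbers with sum $1$, and let $b_t=b_t(\xi)$ be the volume of $B_t$. We find $\xi\in\Xi$ with $b_t\ge p_t$ for all $t$.

Define $f(\xi)\in\mathbb R^M$ by $f_t=p_0b_t-p_tb_0$. By Brouwer's theorem, the map sending $\xi$ to the point of $\Xi$ nearest to $\xi+f(\xi)$ has a fixed point $\xi$. At this point
\begin{equation}\label{vi}
\langle f(\xi),\,\xi'-\xi\rangle\le0\qquad\text{for all }\xi'\in\Xi.
\end{equation}

Suppose $b_0=0$. Taking $\xi'=(1,\ldots,1)$ gives $\sum_{t\ge1}b_t(1-\xi_t)\le0$. But some $b_t$ is positive by Step~3, and then $\xi_t<1$ by \eqref{own}. This contradiction shows that $b_0>0$.

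By \eqref{vi} and Farkas' lemma,
\[
f(\xi)=\sum_{i,t}\mu_{i,t}\,(\e_{\lambda_i(t)}-\e_{\rho_i(t)}).
\]
Here $\e_0=\e_{M+1}=0$, all $\mu_{i,t}$ are nonnegative, and $\mu_{i,t}>0$ only if the corresponding inequality \eqref{polytope} is tight. Suppose some $\mu_{i,t}$ is positive, and take the smallest such $t$. Then $b_t=0$, so $t\ge1$ and $f_t=-p_tb_0<0$. A negative contribution to coordinate $t$ requires $\mu_{i',t'}>0$ with $\rho_{i'}(t')=t$. This forces $t'<t$, a contradiction.

Hence $f(\xi)=0$, so the volumes $b_t$ are proportional to the $p_t$. Their sum is at least $1$ by Step~3, and so $b_t\ge p_t$ for all $t$.

\smallskip
Now let the weights $p_t$ tend to $1/s$ on the $s$ original terms and to $0$ on the inserted ones. By compactness, some $\xi\in\Xi$ gives every original term a box of volume at least $1/s$. Let $I_i(a)$ be the side of the box of $a$ along the axis $i\le q$. By Step~2 this is an interval model of $G_i$. The remaining sides have length at most $1$, and the theorem follows.
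\end{proof}

\subsection{Counting monotone maps}

For an inversion set $G$ of $R$, let $\varphi(G)$ be the maximum of $\prod_{a\in X}|I(a)|$ over the interval models of $G$ in which all lengths are at least $1/s$. Such models exist: take consecutive intervals in the order $R$. Almost every point lies in at most $\alpha(G)$ intervals of a model, so the lengths sum to at most $\alpha(G)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{phi}
\varphi(G)\le(\alpha(G)/s)^s.
\end{equation}

\begin{example}
Consider $s$ points of $[k]^3$, each exceeding every earlier one in at least two coordinates. Let $G_i$ consist of the pairs on which coordinate $i$ does not increase. These are disjoint inversion sets with $\alpha(G_i)\le k$. Theorem~\ref{product} and \eqref{phi} give $s^{-s}\le(k/s)^{3s}$. This is the bound $s\le k^{3/2}$ mentioned in the introduction.
\end{example}

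The next lemma converts Theorem~\ref{product} into a counting statement. The volume argument is that of \citet{KK95}.

\begin{lemma}\label{maps}
Let $G_1,\ldots,G_q$ be pairwise disjoint inversion sets of $R$, where $q\ge0$. The number of maps $g\colon X\to[K]$ such that $g(a)<g(b)$ for all $(a,b)\in G_1\cup\dots\cup G_q$ is at most
\[
(eK)^s\prod_{i=1}^q\varphi(G_i).
\]
\end{lemma}

\begin{proof}
Let $J$ be the transitive closure of the union. By Lemma~\ref{closure}, $G_0=R\setminus J$ is an inversion set. Apply Theorem~\ref{product} to $G_0,\ldots,G_q$. All the resulting lengths are at least $1/s$, so
\[
\prod_a|I_0(a)|^{-1}\le s^s\prod_{i=1}^q\varphi(G_i).
\]

Each map $g$ gives a cube $\prod_a[(g(a)-1)/K,\,g(a)/K]$ inside the polytope $\{x\in[0,1]^X: x_a\le x_b\text{ for }(a,b)\in J\}$. These cubes have disjoint interiors. By a theorem of \citet{Stanley86}, this polytope has the same volume as
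\[
Q=\Bigl\{x\ge0:\ \sum_{a\in Y}x_a\le1\text{ for every chain $Y$ of $J$}\Bigr\}.
\]
For almost every $y\in[0,1]$, the set $\{a: y\in I_0(a)\}$ is a chain of $J$. Integrating over $y$ gives $\sum_a|I_0(a)|\,x_a\le1$ for $x\in Q$. So $Q$ lies in a simplex of volume
\[
\frac1{s!\,\prod_a|I_0(a)|}\le e^s\prod_{i=1}^q\varphi(G_i).
\]
Dividing by the volume $K^{-s}$ of a cube proves the lemma.
\end{proof}

\begin{lemma}\label{squares}
If $s\le m$, then $\sum_G\varphi(G)^2\le(4\ell)^{2s}$, where $G$ runs over all inversion sets of $R$.
\end{lemma}

\begin{proof}
We use as colours the dyadic subintervals of $[0,1]$ whose lengths lie in $(\frac1{4s},\frac12]$. Their total length is at most $\ell$. Define the weight of a word as the product of the lengths of its letters. The words with $s$ letters then have total weight at most $\ell^s$.

Given $G=R\setminus R'$, take a model attaining $\varphi(G)$. Colour $a$ by a dyadic subinterval of $I(a)$ with length in $(\frac14|I(a)|,\frac12|I(a)|]$. The members of a pair in $G$ get different colours, so the two colour words determine $G$. Each of them has weight at least $4^{-s}\varphi(G)$. Summing over all pairs of words gives the bound.
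\end{proof}

\section{Branching does not raise the exponent}\label{upper}

\subsection{Codes of inversion sets}

We shall describe each branch of the tree by a short code, which determines only a part of the set of pairs that the branch reverses. That part will be large enough for Lemma~\ref{maps} to be effective.

\begin{definition}
An \emph{$(\omega,\alpha)$-code} of length $s$ is a sequence of points $(\chi_t,\kappa_t)\in[\omega]\times[\alpha]$, $t\in[s]$, in which each point exceeds every earlier point in at least one coordinate. Its \emph{core} is
\[
\tau=\{(t,t'): t<t',\ \kappa_t\ge\kappa_{t'}\}.
\]
\end{definition}

The core is an inversion set of the natural order on $[s]$. Its antichains have at most $\alpha$ elements, so $\varphi(\tau)\le(\alpha/s)^s$.

Let $J$ be an inversion set of a linear order $R$ on $s$ elements. Let $\chi(a)$ be the largest size of a chain of $J$ ending at $a$, and define $\kappa(a)$ in the same way for $R\setminus J$. Then $\chi$ increases strictly along $J$, and $\kappa$ increases strictly along $R\setminus J$. Hence the points $(\chi(a),\kappa(a))$, listed in the order $R$, form an $(\omega(J),\alpha(J))$-code. We call it \emph{the code of $J$}. When elements are identified with their positions in $R$, its core is contained in $J$.

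\begin{lemma}\label{codes}
Consider $(\omega,\alpha)$-codes of length $s$, where $\omega\alpha\le Ls$.
\begin{itemize}
\item[(a)] At most $(eL)^s$ codes have a given word $\chi$, and at most $(eL)^s$ have a given word $\kappa$. In particular, there are at most $(eL\omega)^s$ codes.
\item[(b)] Let $\omega\le W\le s$, and cut $[s]$ into consecutive blocks of size $W$, the last possibly shorter. At most $(8eL)^s$ codes have given restrictions of the core to the blocks.
\end{itemize}
\end{lemma}

\begin{proof}
The points of a code are distinct, so there are at most $\binom{\omega\alpha}s\le(eL)^s$ choices for the set of its points. Points that agree in one coordinate occur in increasing order of the other. Hence this set and either word determine the code, which proves (a).

For (b), record also how many points with each value of $\chi$ fall in each block. This table has at most $\omega\lceil s/W\rceil\le2s$ entries, with sum $s$, so there are at most $8^s$ tables. The set and the table determine which points fall in each block. The restriction of the core to a block tells us how to sort its positions by increasing $\kappa$, with ties broken by decreasing position. The corresponding points are then sorted by increasing $\kappa$, with ties broken by decreasing $\chi$. This matches positions with points.
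\end{proof}

\subsection{Proof of the upper bound}

Root $T$ at a vertex $o$ chosen as follows. If $d$ is even, $o$ is the midpoint of a longest path. If $d$ is odd, $o$ is an end of the middle edge of a longest path. For $v\ne o$, let $\bar v$ be the parent of $v$, and let $T_v$ consist of $v$ and its descendants.

Given a single-crossing profile $P$, let $J_v$ be the transitive closure of
\[
F_v=\bigcup_{w\in T_v}(P_{\bar v}\setminus P_w).
\]
The pairs in $F_v$ are exactly those whose cut is the edge $\bar vv$ or an edge of $T_v$, each ordered as in $P_o$. Together with Lemma~\ref{closure}, this gives three properties.
\begin{itemize}
\item[(i)] $J_v$ is an inversion set of $P_{\bar v}$ that contains $P_{\bar v}\setminus P_v$.
\item[(ii)] If $v\ne w$ have the same parent, then $J_v\cap J_w=\emptyset$.
\item[(iii)] If $w$ is a child of $v\ne o$, then $J_w\subseteq J_v$.
\end{itemize}
These properties survive when the orders $P_v$ and the relations $J_v$ are all restricted to a subset $X\subseteq A$.

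Put $L=2\ell^n$. We call a nonempty set $X$ \emph{balanced} if
\begin{itemize}
\item[(iv)] $\omega(J_v|_X)\,\alpha(J_v|_X)\le L|X|$ for every $v\ne o$.
\end{itemize}

\begin{lemma}\label{partition}
The set $A$ can be partitioned into at most $\ell^n$ balanced sets.
\end{lemma}

\begin{proof}
Take a nonempty $Y\subseteq A$ and one relation $J_v$. Partition $Y$ by repeatedly removing a longest chain, and group the chains according to the interval $[2^j,2^{j+1})$ that contains their size. Some group covers a set $Y'$ with $|Y'|\ge|Y|/\ell$. By the greedy choice, every chain in $Y'$ has fewer than $2^{j+1}$ elements. Every antichain in $Y'$ has at most $|Y'|/2^j$ elements. So $\omega\alpha\le2|Y|$ on $Y'$ and on all its subsets.

Doing this for the $n-1$ relations in turn, we find a balanced subset of $Y$ of size at least $|Y|/\ell^{n-1}$. Start with $Y=A$, remove such a subset, and repeat. Nothing is left after at most $\ell^{n-1}\ln m+1\le\ell^n$ rounds.
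\end{proof}

In the next lemma, $x\lesssim y$ means $x\le\ell^{\,Cs}y$ for a constant $C$ depending only on $T$. As $\ell\ge2$, factors such as $(eL)^{ns}$ are absorbed by this notation.

\begin{lemma}\label{balanced}
Let $X\subseteq A$ have size $s\ge1$. The number of profiles over $X$ for which there are relations $J_v$ on $X$ satisfying {\rm(i)--(iv)} is $\lesssim s^{(d+3)s/2}$.
\end{lemma}

\begin{proof}
Fix the numbers $\omega_v=\omega(J_v)$ and $\alpha_v=\alpha(J_v)$. There are at most $s^{2n}\lesssim1$ choices, and we consider only those that occur.

Let $\chi_v,\kappa_v$ be the two functions in the code of $J_v$. The \emph{record} at a vertex $v$ consists of the codes of $J_w$ for all children $w$ of $v$, together with, if $v\ne o$, the values of $\chi_v$ listed in the order $P_v$. All parts of this record are indexed by positions in $P_v$.

By (i), $\chi_v$ gives different colours to the members of each pair in $P_{\bar v}\setminus P_v$. Its two colour words occur in the records at $\bar v$ and at $v$. Therefore $P_o$ and the records determine the profile. There are at most $s^s$ choices for $P_o$, and we bound the number of possible records at each vertex separately.

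\smallskip\noindent\emph{Vertices other than the root.}
Let $v\ne o$. By Lemma~\ref{codes}(a), there are at most $(eL\omega_w)^s$ choices for the code of each child $w$. By (ii) the cores $\tau_w$ of these codes are pairwise disjoint, and by (iv) they satisfy $\varphi(\tau_w)\le(L/\omega_w)^s$. By (iii), $\chi_v$ increases strictly along every $\tau_w$. Once the codes are chosen, Lemma~\ref{maps} thus leaves at most
\begin{equation}\label{word}
(e\omega_v)^s\prod_w(L/\omega_w)^s
\end{equation}
choices for the word of $\chi_v$. The factors $\omega_w$ cancel, so the number of records at $v$ is $\lesssim\omega_v^s$.

Since the word exists, \eqref{word} is at least $1$. This gives $\prod_w\omega_w^s\lesssim\omega_v^s$. Let $\Pi$ be the product of the $\omega_w$ over the children of $o$. The same argument at $o$, with the position in $P_o$ in place of $\chi_v$, gives $\Pi^s\lesssim s^s$.

Call a set $U\subseteq V\setminus\{o\}$ a \emph{layer} if none of its vertices is a descendant of another. Iterating the inequality $\prod_w\omega_w^s\lesssim\omega_v^s$ up the tree, we see that the number of choices for all the records in a layer is
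\begin{equation}\label{layer}
\lesssim\ \prod_{v\in U}\omega_v^s\ \lesssim\ \Pi^s\ \lesssim\ s^s.
\end{equation}

\smallskip\noindent\emph{The last code at the root.}
Let $v$ be a child of $o$, and fix the codes of all other children $w$. Their cores lie in $P_o\setminus J_v$, so $\kappa_v$ increases strictly along them. By Lemmas~\ref{maps} and~\ref{codes}(a) and by (iv), the number of choices for the code of $v$ is at most
\begin{equation}\label{last}
(eL)^s(e\alpha_v)^s\prod_{w\ne v}(L/\omega_w)^s\ \lesssim\ (s/\Pi)^s.
\end{equation}

\smallskip\noindent\emph{Odd diameter.}
Let $d=2r+1$, and let $ov$ be the middle edge. There are $\lesssim(\Pi/\omega_v)^s$ choices for the codes of the children of $o$ other than $v$. By \eqref{last}, there are $\lesssim(s/\omega_v)^s$ records at $o$, and hence $\lesssim s^s$ pairs of records at $o$ and $v$. The other vertices form $r$ layers according to their distance from the middle edge. By \eqref{layer}, the number of profiles is
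\[
\lesssim\ s^s\cdot s^s\cdot s^{rs}=s^{(d+3)s/2}.
\]

\smallskip\noindent\emph{Even diameter.}
Let $d=2r$, where $r\ge1$. The root has $q\ge2$ children. Number them so that $\omega_1\ge\omega_2\ge\dots\ge\omega_q$. Cut $[s]$ into blocks of size $W=\omega_2$ as in Lemma~\ref{codes}(b), and let $\tau'_i$ consist of the pairs of the core $\tau_i$ that lie within a block. This is an inversion set. Interval models on the separate blocks combine into a model of $\tau_i'$, so $\prod_B\varphi(\tau_i|_B)\le\varphi(\tau'_i)$, where $B$ runs over the blocks.

Fix the codes of the children $3,\ldots,q$. On each block, $\tau'_2$ is the inversion set defined by some linear order. The position in that order is a map into $[W]$, and it increases strictly along $\tau'_3,\ldots,\tau'_q$ because the cores are disjoint. Applying Lemma~\ref{maps} in each block, we get at most
\[
(e\omega_2)^s\prod_{i\ge3}\varphi(\tau'_i)
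\]
choices for $\tau'_2$. By Lemma~\ref{codes}(b), each of them comes from $\lesssim1$ codes. So the number of choices for the codes of the children $2,\ldots,q$ is
\[
\lesssim\ \omega_2^s\prod_{i\ge3}S_i,\qquad\text{where}\quad S_i=\sum\varphi(\tau'_i)
\]
and the sum is over all $(\omega_i,\alpha_i)$-codes of length $s$.

This sum has $\lesssim\omega_i^s$ terms. Since $\omega_i\le W$, Lemma~\ref{codes}(b) shows that each inversion set occurs as $\tau'_i$ in $\lesssim1$ of them. By Lemma~\ref{squares}, the squares of the terms therefore have sum $\lesssim1$. The Cauchy--Schwarz inequality now gives $S_i\lesssim\omega_i^{s/2}$.

As $\omega_2\le\sqrt{\omega_1\omega_2}$, there are $\lesssim\Pi^{s/2}$ choices for the codes of the children $2,\ldots,q$. By \eqref{last}, there are $\lesssim s^s\,\Pi^{-s/2}$ records at $o$. The other vertices form $r$ layers according to their depth. By \eqref{layer}, the number of profiles is
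\[
\lesssim\ s^s\cdot s^s\cdot\Pi^{(r-1/2)s}\ \lesssim\ s^{(r+3/2)s}=s^{(d+3)s/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
For each single-crossing profile choose a partition as in Lemma~\ref{partition}. The profile is determined by the class of each alternative, the class at each position of each ranking, and its restrictions to the classes. The first two items have at most $\ell^{\,n(n+1)m}$ values in total. If the classes have sizes $s_1,s_2,\ldots$, then Lemma~\ref{balanced} bounds the number of choices for the restrictions by
\[
\prod_j\ell^{\,Cs_j}s_j^{(d+3)s_j/2}\le\ell^{\,Cm}m^{(d+3)m/2}.
\]
Since $m^m\le e^m\,m!$, the bound follows after increasing $C$.
\end{proof}

\section{Conclusion}

A fixed tree of diameter $d\ge1$ is minimal for $(m!)^{(d+3)/2+o(1)}$ single-crossing profiles, and this exponent cannot be improved even if minimality is dropped. For a fixed electorate and many alternatives, almost all profiles that are single-crossing on some tree are therefore single-crossing on a line.

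Our two bounds differ by a factor $(\log m)^{O(m)}$, and we do not know whether it can be reduced to $2^{O(m)}$. The constants also depend on the tree, so the count for trees that grow with $m$ remains open.

\end{document}
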